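\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\bm 1}
\newcommand{\bI}{\bm I}\newcommand{\bJ}{\bm J}\newcommand{\bW}{\bm W}
\newcommand{\bL}{\bm L}\newcommand{\bP}{\bm P}\newcommand{\bS}{\bm S}
\newcommand{\bD}{\bm D}\newcommand{\bZ}{\bm Z}\newcommand{\bB}{\bm B}
\newcommand{\bU}{\bm U}
\newcommand{\h}{\bm h}\newcommand{\f}{\bm f}\newcommand{\g}{\bm g}
\newcommand{\x}{\bm x}\newcommand{\y}{\bm y}\newcommand{\z}{\bm z}
\newcommand{\brho}{\bm\rho}\newcommand{\bxi}{\bm\xi}\newcommand{\bth}{\bm\theta}
\newcommand{\cG}{\mathcal G}\newcommand{\cN}{\mathcal N}\newcommand{\cB}{\mathcal B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
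\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Power and Limits of Negative Mixing Weights in Decentralized Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The communication cost of gossip-based learning is governed by the spectral gap of the mixing matrix. It has been known since 2004 that the best matrix for a network may have negative entries. We determine, up to a doubly logarithmic factor, how large their benefit can be. On every network with $n$ agents, negative weights enlarge the best spectral gap by a factor of $O(\log n\log\log n)$, and we construct networks on which the factor is $\Omega(\log n)$. The upper bound combines a Bernstein-type inequality for signed Laplacians with an entropy bound for a random walk that is tuned to its own eigenvectors. The answer changes when the weights may vary between rounds. Even if every round must be non-expansive, negative weights then give a quadratic speedup over all nonnegative doubly stochastic schedules, and we show that this exponent is the best possible.
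\end{abstract}

\section{Introduction}

In decentralized learning, $n$ agents cooperate to solve
\begin{align}\label{eq:problem}
\min_{\x\in\R^d}\ \frac1n\sum_{v=1}^n F_v(\x),
\end{align}
where only agent $v$ knows the loss $F_v$, and messages travel along the edges of a graph $\cG$. Most methods for \eqref{eq:problem} alternate local updates with gossip rounds, in which each agent replaces its vector by a weighted combination of its own and its neighbors' vectors. The weights form a mixing matrix. The network enters the convergence guarantees through the spectral gap of this matrix, or through the number of rounds that a sequence of such matrices needs to halve the disagreement \cite{lian,nedic,scaman,koloskova}.

The weights are a design choice. Restricting them to be nonnegative gives the fastest mixing Markov chain (FMMC) problem \cite{bdx}. Allowing both signs gives the fastest distributed linear averaging (FDLA) problem of Xiao and Boyd \cite{xb}, who observed that optimal weights can be negative. Signed matrices are admissible in the theory of optimal decentralized algorithms \cite{scaman}, and they are used to speed up gradient tracking \cite{lccc}. The nonnegative optimum is well understood in terms of the geometry of $\cG$, but that theory relies on a probabilistic meaning of the weights. To our knowledge, the literature does not answer the following question.
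\begin{center}
\emph{How much faster can a network mix when negative weights are allowed?}
\end{center}

\subsection{Our contributions}

Let $\gamma_\pm$ and $\gamma_+$ be the best spectral gaps on $\cG$ with signed and with nonnegative weights. Let $T_\pm$ and $T_+$ be the corresponding consensus times of the best non-expansive time-varying schedules, and let $\Delta$ be the maximum degree.

\begin{enumerate}
\item We prove that every connected graph satisfies
$\gamma_\pm\lesssim\gamma_+\log n\,\log\log(20\Delta)$.
The proof produces one vector that is slow for all signed non-expansive matrices at once.

\item We construct graphs with $\gamma_\pm\gtrsim\gamma_+\log n$, together with explicit weights that achieve this gain. The upper bound is therefore tight in $n$ up to a factor of $\log\log n$.

\item We prove that every connected graph satisfies $T_+\lesssim T_\pm^2\log n\,\log\log(20\Delta)$. On every network of cliques joined by a matching, we give an optimal schedule, with $T_\pm\asymp\gamma_+^{-1/2}$. It needs no momentum or auxiliary memory. On the barbell graph it takes $O(\sqrt n)$ rounds, whereas $T_+\ge n/8$.
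\end{enumerate}

Table~\ref{tab} summarizes these results.

\begin{table}[htbp]
\caption{Largest benefit of negative weights over connected graphs with at most $n$ agents, with constants omitted. The baseline is the elementary comparison explained after \eqref{eq:edges}.}
\label{tab}
\centering
\begin{tabular}{l||c|c}
\toprule
Setting & Holds on every graph & Attained on some graph\\
\midrule
Fixed matrix, baseline & $\gamma_\pm/\gamma_+\le\Delta$ & --\\
Fixed matrix (Theorems \ref{thm:upper} and \ref{thm:lower}) & $\gamma_\pm/\gamma_+\le\log n\,\log\log(20\Delta)$ & $\gamma_\pm/\gamma_+\ge\log n$\\
Time-varying (Theorem \ref{thm:tv}) & $T_+\le T_\pm^2\log n\,\log\log(20\Delta)$ & $T_+\ge n$ and $T_\pm\le\sqrt n$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related works}

\paragraph{Optimal mixing weights.}
The FDLA and FMMC problems were cast as semidefinite programs in \cite{xb,bdx}. Roch \cite{roch} expressed the dual of FMMC as an embedding problem, which we use in Lemma~\ref{lem:orient}. Olesker-Taylor and Zanetti \cite{otz} proved a Cheeger inequality between $\gamma_+$ and vertex expansion, and \cite{klt,jpv} sharpened it. These works, like \cite{lrv}, reduce the dimension of an embedding by Gaussian projection at a logarithmic cost. They all concern nonnegative weights.

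\paragraph{Accelerated and time-varying gossip.}
Chebyshev acceleration halves the disagreement in $O(\gamma^{-1/2})$ rounds for a gap $\gamma$, using a recursion with memory \cite{scaman}. Time-varying matrices can reach exact consensus in finitely many rounds, either with unrestricted weights \cite{hjov} or with a freely chosen topology \cite{takezawa}. We fix the graph and require each round to be memoryless and non-expansive. Our schedule transfers Grover's iteration \cite{grover} and Szegedy's walk \cite{szegedy} to gossip; see \cite{as} for the link between such walks and Chebyshev polynomials. The matching lower bound uses the hybrid argument of \cite{bbbv}.

\paragraph{Entropy and harmonic functions.}
Entropy increments of a random walk are known to control its harmonic functions \cite{ek,bdky}. Lemma~\ref{lem:entropy} is a finite, multiscale inequality of this kind. It bounds a correlation by a mutual information, as in \cite{rz}. The dyadic telescoping in Lemma~\ref{lem:energy} follows Bernstein's proof of the inverse theorems of approximation theory \cite{dl}.

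\subsection{Paper organization and notation}

Section~\ref{sec:prelim} defines the quantities we compare, Section~\ref{sec:schemes} describes two signed mixing schemes, Section~\ref{sec:theory} states the guarantees, and Section~\ref{sec:concl} concludes. The appendices contain all proofs.

The graph $\cG=(\mathcal V,\mathcal E)$ is undirected and connected, with $n\ge2$ vertices. We write $\|\cdot\|$ for the Euclidean and operator norms, $\bJ=\frac1n\one\one^\top$ for the averaging matrix, and $\lambda_2$ for the second smallest eigenvalue. Logarithms are natural unless a base is shown. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Fixed weights.}
A gossip round must preserve the average and leave a consensus unchanged.

\begin{definition}[Mixing matrix and optimal gaps]
A matrix $\bW\in\R^{n\times n}$ is a \emph{mixing matrix} if $\bW\one=\bW^\top\one=\one$ and $W_{uv}=0$ for distinct non-adjacent $u,v$. Its \emph{gap} is $1-\|\bW-\bJ\|$. The largest gap is denoted by $\gamma_\pm$, and the largest gap of an entrywise nonnegative mixing matrix by $\gamma_+$.
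\end{definition}

Replacing $\bW$ by its symmetric part does not decrease the gap. Hence $\gamma_\pm$ and $\gamma_+$ are the optimal values of symmetric FDLA and of FMMC.

\paragraph{Time-varying weights.}
We call $\bW$ \emph{non-expansive} if $\|\bW\|\le1$. Every nonnegative mixing matrix has this property. It ensures that errors injected between rounds, such as gradient noise, are never amplified.

\begin{definition}[Consensus time]
$T_\pm$ is the least $T$ for which there are non-expansive mixing matrices with $\|\bW_T\cdots\bW_1-\bJ\|\le\frac12$. The time $T_+$ is defined in the same way with nonnegative matrices.
\end{definition}

\paragraph{Signed Laplacians.}
It is convenient to work with quadratic forms.

\begin{definition}[Gossip matrix and slow vector]
A symmetric matrix $\bL$ is a \emph{gossip matrix} if $\bL\one=\bm0$, $\bm0\preceq\bL\preceq\bI$, and $L_{uv}=0$ for distinct non-adjacent $u,v$. A nonzero vector $\h\perp\one$ is \emph{$\eta$-slow} if $\h^\top\bL\h\le\eta\|\h\|^2$ for every gossip matrix $\bL$.
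\end{definition}

If $\bL$ is a gossip matrix, then $\bI-\bL$ is a mixing matrix with gap $\lambda_2(\bL)$. If $\bW$ is a non-expansive mixing matrix, then $\frac12\bI-\frac14(\bW+\bW^\top)$ is a gossip matrix. Every gossip matrix satisfies
\begin{align}\label{eq:edges}
\h^\top\bL\h=-\sum_{\{u,v\}\in\mathcal E}L_{uv}(h_u-h_v)^2\le\sum_{\{u,v\}\in\mathcal E}(h_u-h_v)^2 .
\end{align}
Comparing with the uniform edge weight $1/(2\Delta)$ gives the baseline $\gamma_\pm\lesssim\Delta\gamma_+$.

\section{Proposed mixing schemes}\label{sec:schemes}

\paragraph{A ring with many communication ranges.}
Fix $k\ge1$ and arrange $N=2^{k+1}$ sites on the cycle $\mathbb Z_N$. For each $j=0,\dots,k$, every site hosts $4^{k-j}$ agents of level $j$. Two agents of levels $j$ and $j'$ are adjacent when their sites are within distance $2^{\max\{j,j'\}+1}$. Call this graph $\cG_k$. Each site has between $4^k$ and $\frac43 4^k$ agents, so $n\asymp8^k$.

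For $\h\in\R^n$, let $y_j(x)$ be the mean of $\h$ over the level-$j$ agents at site $x$. Let $\bP$ be the orthogonal projection that averages over all agents within each site. Define $\bD:\R^n\to\R^N$ and $\bL_k$ by
\begin{align}
(\bD\h)(x)&=2^k\sum_{j=0}^k\ \sum_{|s|<2^j}\frac{2^j-|s|}{4^j}\big(y_j(x+s+1)-y_j(x+s)\big),\label{eq:D}\\
\bL_k&=\tfrac1{12}\big(\bI-\bP+\bD^\top\bD\big).\notag
\end{align}
Each level estimates the slope of $\h$ at its own length scale. These estimators respond to different frequency bands, so their sum has bounded operator norm. On a slowly varying vector they all agree, and squaring their sum gives $(k+1)^2$ times the energy of one level. Nonnegative weights can only add the $k+1$ energies.

\paragraph{Reflecting and swapping on clustered networks.}
We call $\cG$ \emph{clustered} if its vertices are partitioned into at least two cliques and the edges between different cliques form a matching. On such a network, let $\bP$ average within each clique. Let $\bS$ swap the values at the two ends of each matching edge and fix all other values. Algorithm~\ref{alg} uses the four matrices $\bP$, $\bS$, $\frac12(\bI+\bS)$ and $2\bP-\bI$. All are symmetric non-expansive mixing matrices, and only the last can have negative entries.

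\begin{algorithm}[htbp]
\caption{Reflect-and-swap gossip (one round per assignment)}\label{alg}
\begin{algorithmic}[1]
\State \textbf{input:} values $\x\in\R^n$, number of stages $q\ge0$
\State $\x\gets\bP\x$;\quad $\x\gets\frac12(\bI+\bS)\x$;\quad $\x\gets\bP\x$
\For{$j=0,\dots,q-1$}
\State \textbf{repeat} $2^j$ \textbf{times:}\quad $\x\gets\bS\x$;\quad $\x\gets(2\bP-\bI)\x$
\State $\x\gets\bP\x$
\EndFor
\State \textbf{output:} $\x$
\end{algorithmic}
\end{algorithm}

Under nonnegative weights, no value leaves the initial range, which limits what a link can carry in one round. The reflections concentrate the disagreement of a whole clique on the agents that have outside links, without increasing its Euclidean norm.

\section{Theoretical guarantees}\label{sec:theory}

Section~\ref{sec:fixed} treats fixed matrices and Section~\ref{sec:tv} treats schedules.

\subsection{Guarantees for fixed weights}\label{sec:fixed}

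\paragraph{Upper bound.}
The first theorem limits the benefit of negative weights on every network.

\begin{theorem}[Limit on the gain]\label{thm:upper}
Every connected graph has an $\eta$-slow vector with $\eta\lesssim\gamma_+\log n\,\log\log(20\Delta)$. Consequently,
\[
\gamma_+\le\gamma_\pm\lesssim\gamma_+\log n\,\log\log(20\Delta).
\]
\end{theorem}

Two separate effects each threaten a factor of $\log n$. Signed weights can add up to $\log n$ length scales coherently, as in \eqref{eq:D}. Also, the dual certificate for $\gamma_+$ is a high-dimensional embedding, and projecting it to one dimension can cost $\log n$. Paying for both would give $\log^2n$. The main step of the proof shows that the two effects draw on a common budget. For a suitable embedding, a large projection cost at one scale forces a random walk to gain entropy at the coarser scales, and the total entropy is at most $\log n$.

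\paragraph{Lower bound.}
The ring of Section~\ref{sec:schemes} shows that a logarithmic gain does occur.

\begin{theorem}[Logarithmic gain]\label{thm:lower}
For every $k\ge1$, the matrix $\bL_k$ is a gossip matrix on $\cG_k$, and
\[
\gamma_\pm\ge\lambda_2(\bL_k)\gtrsim (k+1)^2\,4^{-k},\qquad \gamma_+\le8\pi^2(k+1)\,4^{-k}.
\]
In particular, $\gamma_\pm/\gamma_+\gtrsim\log n$ on $\cG_k$.
\end{theorem}

\begin{remark}[Consequences for learning guarantees]
The optimal method of \cite{scaman} needs a number of gossip rounds proportional to $(\lambda_2(\bL)/\|\bL\|)^{-1/2}$. The best value of $\lambda_2(\bL)/\|\bL\|$ is within a factor of two of $\gamma_\pm$ for signed Laplacians, and of $\gamma_+$ for nonnegative edge weights. So signs improve this guarantee by $O(\sqrt{\log n\log\log n})$ on every graph, and by $\Omega(\sqrt{\log n})$ on $\cG_k$.

Randomizing the matrix does not escape Theorem~\ref{thm:upper}. If a random mixing matrix satisfies $\E\|\bW\x\|^2\le(1-p)\|\x\|^2$ for all $\x\perp\one$, then $\E\bW$ has gap at least $p/2$ by Jensen's inequality, so $p\le2\gamma_\pm$.
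\end{remark}

\subsection{Guarantees for time-varying weights}\label{sec:tv}

For schedules, the largest gain is polynomial, and we determine its exponent.

\begin{theorem}[Quadratic gain]\label{thm:tv}
The following statements hold.
\begin{enumerate}
\item[(a)] On every connected graph, $T_+\le2/\gamma_+\lesssim T_\pm^2\log n\,\log\log(20\Delta)$.
\item[(b)] On every clustered network, $\gamma_\pm\asymp\gamma_+$ and $T_\pm\asymp\gamma_+^{-1/2}$. Algorithm~\ref{alg} attains this time for a suitable $q$.
\item[(c)] On two cliques of size $n/2$ joined by one edge, $T_\pm\asymp\sqrt n$, while $T_+\ge n/8$ and $\gamma_\pm\le8/n$.
\end{enumerate}
\end{theorem}

Part (c) shows that the speedup needs both ingredients of Algorithm~\ref{alg}. A fixed symmetric signed matrix and a time-varying nonnegative schedule each require $\Omega(n)$ rounds on this graph.

\section{Conclusions}\label{sec:concl}

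Over networks with at most $n$ agents, the largest factor by which negative weights improve the spectral gap lies between $\Omega(\log n)$ and $O(\log n\log\log n)$. Bounds on the fastest mixing Markov chain therefore extend to signed matrices at a nearly logarithmic cost. For non-expansive schedules, the largest speedup is quadratic up to logarithmic factors. These results concern linear gossip and do not restrict general message-passing protocols. We leave open whether the factor $\log\log(20\Delta)$ in Theorem~\ref{thm:upper} can be removed.

\appendix

\section{Proof of Theorem \ref{thm:upper}}

The proof has five steps. Appendix~\ref{app:slow} reduces the theorem to finding a slow vector. Appendix~\ref{app:energy} bounds the signed energy of a vector by its local increments. Appendix~\ref{app:embed} constructs an embedding of the graph, and Appendix~\ref{app:entropy} bounds its local Gaussian widths. Appendix~\ref{app:round} turns the embedding into a slow vector.

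\subsection{Consequences of a slow vector}\label{app:slow}

\begin{lemma}\label{lem:slow}
If an $\eta$-slow vector exists, then $\gamma_\pm\le2\eta$ and $T_\pm\ge1/(4\sqrt\eta)$.
\end{lemma}

\begin{proof}
Let $\h$ be an $\eta$-slow unit vector and $\bW$ a non-expansive mixing matrix. The gossip matrix $\frac12\bI-\frac14(\bW+\bW^\top)$ gives $1-\h^\top\bW\h\le2\eta$, so the gap of $\bW$ is at most $2\eta$. Every mixing matrix with positive gap is non-expansive, which proves the first claim.

Also $\|\h-\bW\h\|^2\le2-2\h^\top\bW\h\le4\eta$. A schedule with $\|\bW_T\cdots\bW_1-\bJ\|\le\frac12$ therefore satisfies
\[
\tfrac12\le\|\h-\bW_T\cdots\bW_1\h\|\le\sum_{t=1}^T\|\bW_T\cdots\bW_{t+1}(\h-\bW_t\h)\|\le2T\sqrt\eta. \qedhere
\]
\end{proof}

\subsection{Energy under signed weights}\label{app:energy}

We say that $\brho\in\R_{\ge0}^n$ \emph{covers} $\h$ if $|h_u-h_v|\le\max\{\rho_u,\rho_v\}$ on every edge. Define the Lorentz norm
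\[
\|\brho\|_{2,1}=\int_0^\infty\sqrt{\#\{v:\rho_v>s\}}\,ds .
\]

\begin{lemma}\label{lem:energy}
If $\brho$ covers $\h$, then $\h^\top\bL\h\lesssim\|\brho\|_{2,1}^2$ for every gossip matrix $\bL$.
\end{lemma}

\begin{proof}
Let $a(t)=\|\bL^{1/2}e^{\mathrm it\h}\|$, with the exponential taken entrywise, and let $\Theta=\sup_{t\ne0}a(t)/|t|$. Since $\bL^{1/2}\one=\bm0$, we have $a(0)=0$ and $\Theta\le\|\h\|<\infty$. Letting $t\to0$ shows that $\h^\top\bL\h\le\Theta^2$.

For $j\in\mathbb Z$, put $s_j=\sqrt{\#\{v:\rho_v>2^j\}}$. Let $\bm\Pi_j$ be the coordinate projection onto $\{v:\rho_v\le2^j\}$, and let
\[
\Phi_j(t)=\|\bL^{1/2}\bm\Pi_je^{\mathrm it\h}\|^2=\sum_{u,v:\ \rho_u,\rho_v\le2^j}L_{uv}\cos\big(t(h_u-h_v)\big).
\]
Because $\brho$ covers $\h$, every nonzero term has frequency at most $2^j$. For all large $j$ we have $\Phi_j=a^2$. For all sufficiently negative $j$, only vertices with $\rho_v=0$ remain, and $\Phi_j$ is a fixed constant. With $\Psi_j=\Phi_j-\Phi_{j-1}$, this gives the finite sum
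\begin{align}\label{eq:telescope}
a(t)^2=\sum_{j}\big(\Psi_j(t)-\Psi_j(0)\big).
\end{align}

Fix $j$ and abbreviate $s=s_{j-1}$ and $\nu=2^j$. As $\|\bL\|\le1$, any two of $\sqrt{\Phi_j}$, $\sqrt{\Phi_{j-1}}$ and $a$ differ by at most $s$. Factoring the difference of squares gives
\begin{align}\label{eq:growth}
|\Psi_j(t)|\le2s(\Theta|t|+s)\qquad\text{for all }t\in\R .
\end{align}
We claim that, for all $t$,
\begin{align}\label{eq:piece}
|\Psi_j(t)-\Psi_j(0)|\lesssim t^2\big(\Theta\nu s+\nu^2s^2\big).
\end{align}
For $|t|\ge1/\nu$ this follows directly from \eqref{eq:growth}. For smaller $t$, fix a Schwartz function $\varphi$ with $\int\varphi(y)e^{-\mathrm i\xi y}dy=1$ for all $|\xi|\le1$. The frequencies of $\Psi_j$ are at most $\nu$, so
\[
\Psi_j''(x)=\nu^2\int\Psi_j(x-y/\nu)\,\varphi''(y)\,dy .
\]
By \eqref{eq:growth}, $|\Psi_j''(x)|\lesssim\Theta\nu s+\nu^2s^2$ for $|x|\le1/\nu$. Since $\Psi_j$ is even, Taylor's theorem proves \eqref{eq:piece}.

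Let $\Sigma=\sum_j2^js_{j-1}\le4\|\brho\|_{2,1}$. Substituting \eqref{eq:piece} into \eqref{eq:telescope} gives $\Theta^2\lesssim\Theta\Sigma+\Sigma^2$. Hence $\Theta\lesssim\Sigma$.
\end{proof}

\subsection{A self-consistent embedding}\label{app:embed}

For edge weights $w\ge0$, let $\bL_w=\sum_{\{u,v\}\in\mathcal E}w_{uv}(\bm e_u-\bm e_v)(\bm e_u-\bm e_v)^\top$. Let
\[
\mathcal Z=\{\bZ\succeq\bm0:\ \bZ\one=\bm0,\ \tr\bZ=n\}.
\]
To each $\bZ\in\mathcal Z$ we associate the columns $\f_v\in\R^n$ of $\bZ^{1/2}$. They satisfy
\[
\sum_v\f_v=\bm0,\qquad\sum_v\|\f_v\|^2=n,\qquad\tr(\bL_w\bZ)=\sum_{\{u,v\}\in\mathcal E}w_{uv}\|\f_u-\f_v\|^2 .
\]
The minimum of the last expression over $\mathcal Z$ is $n\lambda_2(\bL_w)$.

\begin{lemma}\label{lem:orient}
We have $\gamma_+\ge1/(2n^3)$. Moreover, the edges can be oriented so that $\lambda_2(\bL_w)\le4\gamma_+$ whenever $w\ge0$ and the weights of the edges leaving each vertex sum to at most one.
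\end{lemma}

\begin{proof}
Let $\Gamma$ be the maximum of $\lambda_2(\bL_w)$ over $w\ge0$ with $\sum_uw_{uv}\le1$ for all $v$. For such $w$, the matrix $\bI-\bL_w/2$ is nonnegative and positive semidefinite, so $\Gamma\le2\gamma_+$. A unit vector orthogonal to $\one$ has two entries that differ by at least $n^{-1/2}$. Applying Cauchy--Schwarz along a path between them, with $w\equiv1/n$, gives $\Gamma\ge n^{-3}$.

By the minimax theorem, some $\bZ^\star\in\mathcal Z$ satisfies $\max_w\tr(\bL_w\bZ^\star)=n\Gamma$. Linear programming duality gives numbers $y_v\ge0$ with $\sum_vy_v=n\Gamma$ and $y_u+y_v\ge\|\f^\star_u-\f^\star_v\|^2$ on every edge. Orient each edge away from the endpoint with the larger $y$, breaking ties arbitrarily. Any $w$ as in the statement then satisfies $n\lambda_2(\bL_w)\le\tr(\bL_w\bZ^\star)\le2\sum_vy_v\le4n\gamma_+$.
\end{proof}

Fix this orientation. Let $\cN_v$ consist of $v$ and its out-neighbors, and set
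\[
K=\log(20\Delta),\qquad m=\lceil3\log_2n\rceil,\qquad\epsilon=2^{-m}/K .
\]
Then $\log(e|\cN_v|)\le K\le2m$ and $2^{-m}\le2\gamma_+$.

\paragraph{Choosing the weights.}
Given $\bZ\in\mathcal Z$, draw a standard Gaussian vector $\g\in\R^n$. Conditionally on $\g$, vertex $v$ selects $u\in\cN_v$ with probability
\begin{align}\label{eq:select}
\frac12\cdot\frac{\exp(\ip{\g}{\f_u-\f_v}/\epsilon)}{\sum_{u'\in\cN_v}\exp(\ip{\g}{\f_{u'}-\f_v}/\epsilon)}
+\frac12\cdot\frac{\exp(\|\f_u-\f_v\|^2/\epsilon)}{\sum_{u'\in\cN_v}\exp(\|\f_{u'}-\f_v\|^2/\epsilon)} .
\end{align}
The first term favors the steepest edge in direction $\g$, and the second favors the longest edge. Let $p_{vu}>0$ be the expectation of \eqref{eq:select} over $\g$. Give the edge oriented from $v$ to $u$ the symmetric weight $w_{uv}=w_{vu}=p_{vu}$.

These weights $w(\bZ)$ are continuous in $\bZ$. The correspondence
\[
\bZ\mapsto\operatorname*{arg\,min}_{\bZ'\in\mathcal Z}\tr(\bL_{w(\bZ)}\bZ')
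\]
on the compact convex set $\mathcal Z$ has a closed graph and nonempty convex values. Kakutani's theorem gives a fixed point $\bZ$, which we use from now on.

Put $\lambda=\lambda_2(\bL_w)$. Connectivity and Lemma~\ref{lem:orient} give $0<\lambda\le4\gamma_+$. The range of $\bZ$ lies in the $\lambda$-eigenspace of $\bL_w$, so
\begin{align}\label{eq:eigen}
\sum_uw_{uv}(\f_u-\f_v)=-\lambda\f_v,\qquad\sum_v\sum_{u\in\cN_v}p_{vu}\|\f_u-\f_v\|^2=\lambda n .
\end{align}

\paragraph{Local radii and widths.}
Let $\z_{vu}=\E[\g\mid v\text{ selects }u]$, and define
\[
r_v=\max_{u\in\cN_v}\|\f_u-\f_v\|,\qquad
\bar\omega_v=\E\max_{u\in\cN_v}\ip{\g}{\f_u-\f_v},\qquad
\omega_v=\sum_{u\in\cN_v}p_{vu}\ip{\z_{vu}}{\f_u-\f_v}.
\]
The mean of numbers $(x_u)_{u\in\cN_v}$ under weights proportional to $e^{x_u/\epsilon}$ is at least their arithmetic mean, and at least $\max_ux_u-\epsilon K$. The second term of \eqref{eq:select} does not depend on $\g$, so it contributes zero to $\omega_v$. It follows that
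\begin{align}\label{eq:widths}
\omega_v\ge0,\qquad\bar\omega_v\le2\omega_v+2^{-m},\qquad\sum_vr_v^2\le2\lambda n+2^{-m}n\le10\gamma_+n .
\end{align}

Conditional Jensen's inequality gives, for every convex $\phi:\R\to\R$ and every $\bth\in\R^n$,
\begin{align}\label{eq:jensen}
\sum_{u\in\cN_v}p_{vu}\,\phi(\ip{\bth}{\z_{vu}})\le\E\,\phi(\ip{\bth}{\g}).
\end{align}
Taking $\phi=\exp$ and $\bth=\z_{vu}$ yields $\|\z_{vu}\|^2\le2\log(1/p_{vu})$. The function $\log^2x$ is concave on $[e,\infty)$, so $\sum_up_{vu}\log^2(e/p_{vu})\le\log^2(e|\cN_v|)\le K^2$. Therefore
\begin{align}\label{eq:z}
\sum_up_{vu}\|\z_{vu}\|^4\le4K^2,\qquad
\sum_up_{vu}\|\z_{vu}\|^2\le2K,\qquad
\omega_v^2\le2K\sum_up_{vu}\|\f_u-\f_v\|^2,
\end{align}
where the last two bounds use Cauchy--Schwarz. In particular,
\begin{align}\label{eq:crude}
\sum_v\omega_v^2\le2K\lambda n .
\end{align}

\subsection{Sum of local widths over scales}\label{app:entropy}

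We now strengthen \eqref{eq:crude} by counting each vertex once for every scale above its width. Set
\[
\Lambda=100K^2,\qquad d_v=\#\big\{i\in\{1,\dots,m\}:\ \omega_v^2\le2^{-i}\Lambda^{-6}\big\}.
\]

\begin{lemma}\label{lem:entropy}
We have $\sum_v\omega_v^2\,d_v\le33\,m\lambda n$.
\end{lemma}

The rest of this subsection proves the lemma.

\subsubsection{The random walk}

Let $\mu_v=\lambda+\sum_uw_{uv}\|\f_u-\f_v\|^2$. By \eqref{eq:eigen}, $\sum_v\mu_v=3\lambda n$. Let $(X_s)_{s\ge0}$ be the continuous-time Markov chain with jump rates $q(v,u)=w_{uv}/\mu_v$. It is reversible with respect to $\pi_v=\mu_v/(3\lambda n)$, and we start it from $\pi$. The conditional Shannon entropy $\mathsf H(s)=H(X_s\mid X_0)$ lies in $[0,\log n]$.

We use three standard facts about finite chains. First, for any vectors $\bxi(v,u)$, the compensated sum of jumps
\[
M^{\bxi}_s=\sum_{\text{jump times }\tau\le s}\bxi(X_{\tau-},X_\tau)-\int_0^s\sum_uq(X_\tau,u)\,\bxi(X_\tau,u)\,d\tau
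\]
is a martingale. Second, from any initial state,
\begin{align}\label{eq:cov}
\E\ip{M^{\bxi}_s}{M^{\bxi'}_s}=\E\int_0^s\sum_uq(X_\tau,u)\ip{\bxi(X_\tau,u)}{\bxi'(X_\tau,u)}\,d\tau .
\end{align}
Third, from any initial state and with $\phi(x)=e^x-1-x$,
\begin{align}\label{eq:expmart}
\E\exp\Big(\ip{\bth}{M_s^{\bxi}}-\int_0^s\sum_uq(X_\tau,u)\,\phi\big(\ip{\bth}{\bxi(X_\tau,u)}\big)\,d\tau\Big)=1 .
\end{align}

Let $N_s$ be the martingale with jumps $\f_u-\f_v$. By \eqref{eq:eigen},
\[
\f_{X_s}-\f_{X_0}=N_s+A_s,\qquad A_s=-\int_0^s\frac{\lambda\f_{X_\tau}}{\mu_{X_\tau}}\,d\tau .
\]
The definition of $\mu_v$ and the bound $\sum_v\|\f_v\|\le n$ give
\begin{align}\label{eq:NA}
\E\big[\|N_s\|^2\mid X_0\big]\le s,\qquad\E\|A_s\|\le s/3 .
\end{align}

\subsubsection{A test martingale}

Fix $0<t\le\Lambda^{-4}$ and define
\[
\mathcal U=\{v:\omega_v^2\le t/\Lambda^2\},\qquad
c(v)=\frac{\omega_v^2}{\mu_v}\,\mathbb I\{v\in\mathcal U\},\qquad
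b=b(t)=\E\,c(X_0)=\frac{\sum_{v\in\mathcal U}\omega_v^2}{3\lambda n}.
\]
By \eqref{eq:z}, $c(v)\le2K$. Let $M_s$ be the martingale with jumps $\bxi(v,u)=\omega_v\z_{vu}$ when $v\in\mathcal U$ and $u$ is an out-neighbor of $v$, and $\bxi(v,u)=\bm0$ otherwise. The martingale property of $N$, formula \eqref{eq:cov} and the definition of $\omega_v$ give
\begin{align}\label{eq:MN}
\E\ip{M_t}{N_{2t}}=\E\ip{M_t}{N_t}=tb .
\end{align}

At every state, \eqref{eq:z} gives $\sum_uq\|\bxi\|^2\le4K^2$ and $\sum_uq\|\bxi\|^4\le8K^3t$. Hence $\E\|M_s\|^2\le4K^2s$. Combining Dynkin's formula with the inequality
\[
\|\x+\bxi\|^4-\|\x\|^4-4\|\x\|^2\ip{\x}{\bxi}\le8\|\x\|^2\|\bxi\|^2+3\|\bxi\|^4
\]
also gives
\begin{align}\label{eq:M4}
\E\|M_t\|^4\le\int_0^t\big(128K^4s+24K^3t\big)\,ds\le(4K\sqrt t)^4 .
\end{align}

\subsubsection{Clipping the displacement}

Put $R=\Lambda\sqrt t\le1/\Lambda$. Let $Y$ be the Euclidean projection of $\f_{X_{2t}}-\f_{X_0}$ onto the ball of radius $R$ about the origin. Thus $Y$ depends only on $X_0$ and $X_{2t}$. The projection is $1$-Lipschitz, so
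\[
\|Y-N_{2t}\|\le\min\{\|A_{2t}\|,2R\}+\|N_{2t}\|\,\mathbb I\{\|N_{2t}\|>R\}.
\]
By \eqref{eq:NA}, the first term has second moment at most $2Rt$, and the event in the second term has probability at most $2/\Lambda^2$. We apply Cauchy--Schwarz to the first term and H\"older's inequality with exponents $(4,2,4)$ to the second. Using \eqref{eq:M4},
\[
\big|\E\ip{M_t}{Y-N_{2t}}\big|\le2K\sqrt t\,\sqrt{2Rt}+4K\sqrt t\,\sqrt{2t}\,(2/\Lambda^2)^{1/4}\le\frac{10Kt}{\sqrt\Lambda}=t .
\]
Together with \eqref{eq:MN}, this gives
\begin{align}\label{eq:signal}
\E\ip{M_t}{Y}\ge t(b-1).
\end{align}

Next, let $Q=\int_0^tc(X_s)\,ds$ and $\delta(u,v)=\min\{\|\f_u-\f_v\|,R\}$. Since $\delta(X_0,X_s)\le\|N_s\|+\min\{\|A_s\|,R\}$, the bounds \eqref{eq:NA} imply
\[
\E\big[c(X_0)\,\delta(X_0,X_s)^2\big]\le2sb+\tfrac43KRs\le2s(b+1)\qquad\text{for all }s\ge0 .
\]
For $s\le t$ we have $\|Y\|\le\delta(X_s,X_0)+\delta(X_s,X_{2t})$. By reversibility, $(X_s,X_0)$ has the law of $(X_0,X_s)$. By stationarity, $(X_s,X_{2t})$ has the law of $(X_0,X_{2t-s})$. Hence
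\[
\E\big[c(X_s)\|Y\|^2\big]\le4s(b+1)+4(2t-s)(b+1)=8t(b+1).
\]
Integrating over $s\in[0,t]$ gives
\begin{align}\label{eq:noise}
\E\big[\|Y\|^2Q\big]\le8t^2(b+1).
\end{align}

\subsubsection{Entropy increments}

Let $\bth$ be a fixed vector with $\|\bth\|\le\Lambda/\sqrt t$, so that $\omega_v\|\bth\|\le1$ on $\mathcal U$. The function $\phi(x)=e^x-1-x$ is convex and nonnegative. For $v\in\mathcal U$, inequality \eqref{eq:jensen} therefore gives
\[
\sum_uq(v,u)\,\phi\big(\ip{\bth}{\bxi(v,u)}\big)\le\frac{e^{\omega_v^2\|\bth\|^2/2}-1}{\mu_v}\le c(v)\|\bth\|^2 .
\]
Outside $\mathcal U$, the sum and $c(v)$ both vanish. By \eqref{eq:expmart},
\begin{align}\label{eq:mgf}
\E\big[\exp\big(\ip{\bth}{M_t}-\|\bth\|^2Q\big)\mid X_0\big]\le1 .
\end{align}

Now take the random vector $\bth=Y/(16t)$, which obeys the norm bound. Condition on $X_0$. Then $\bth$ is a function of $X_{2t}$, while $(M_t,Q)$ is a function of the path $X_{[0,t]}$. By \eqref{eq:mgf}, the variable $G=\ip{\bth}{M_t}-\|\bth\|^2Q$ satisfies $\E e^G\le1$ under the product of the conditional laws of $X_{[0,t]}$ and $X_{2t}$.

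We apply the Donsker--Varadhan inequality $\E_{\mathsf P}G\le\mathrm{KL}(\mathsf P\,\|\,\mathsf P')+\log\E_{\mathsf P'}e^G$, with $\mathsf P$ the conditional joint law and $\mathsf P'$ this product. Averaging over $X_0$ gives
\[
\E\,G\le I(X_{[0,t]};X_{2t}\mid X_0)=H(X_{2t}\mid X_0)-H(X_{2t}\mid X_t)=\mathsf H(2t)-\mathsf H(t).
\]
On the other hand, \eqref{eq:signal} and \eqref{eq:noise} give $\E\,G\ge\frac{b-1}{16}-\frac{b+1}{32}$. Thus
\[
b(t)\le3+32\big(\mathsf H(2t)-\mathsf H(t)\big).
\]
Sum this over $t_i=2^{-i}\Lambda^{-4}$ for $i=1,\dots,m$. The entropies telescope, so
\[
\frac{\sum_v\omega_v^2d_v}{3\lambda n}=\sum_{i=1}^mb(t_i)\le3m+32\log n\le11m .
\]
This proves Lemma~\ref{lem:entropy}.

\subsection{Construction of the slow vector}\label{app:round}

By Lemmas~\ref{lem:slow} and~\ref{lem:energy}, it suffices to find a nonconstant $\h$ and a cover $\brho$ of $\h$ such that
\begin{align}\label{eq:goal}
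\|\brho\|_{2,1}^2\lesssim\gamma_+\,m\log K\cdot\|\h-\bJ\h\|^2 .
\end{align}
The vector $\h-\bJ\h$ is then slow. Let $\bar a=\frac1n\sum_v\|\f_v\|\le1$. We distinguish two cases.

\paragraph{Case 1: $\sum_v(\|\f_v\|-\bar a)^2\ge n/4$.}
Take $h_v=\|\f_v\|$, which is covered by $\rho_v=r_v$. List the radii in decreasing order as $r_{(1)},\dots,r_{(n)}$. By Cauchy--Schwarz and \eqref{eq:widths},
\[
\|\brho\|_{2,1}^2=\Big(\sum_ir_{(i)}\big(\sqrt i-\sqrt{i-1}\big)\Big)^2\le(1+\log n)\sum_vr_v^2\lesssim\gamma_+mn .
\]
Since $\|\h-\bJ\h\|^2\ge n/4$, this proves \eqref{eq:goal}.

\paragraph{Case 2: $\sum_v(\|\f_v\|-\bar a)^2<n/4$.}
We use a random Fourier feature \cite{rr}. Let $\g$ be standard Gaussian and let $\vartheta$ be independent and uniform on $[0,2\pi]$. Set
\[
h_v=\cos(\ip{\g}{\f_v}+\vartheta),\qquad
\rho_v=\min\Big\{2,\ \max_{u\in\cN_v}|\ip{\g}{\f_u-\f_v}|\Big\}.
\]
Then $\brho$ covers $\h$ in every realization.

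We first bound the variance of $\h$ from below. Let $\tilde\f_v$ be the projection of $\f_v$ onto the unit ball. Since $\bar a\le1$, we have $\|\f_v-\tilde\f_v\|\le\big|\|\f_v\|-\bar a\big|$. For uniform $v$, the vector $\f_v$ has total variance one, so $\tilde\f_v$ has total variance at least $(1-\frac12)^2=\frac14$. Consequently,
\[
\frac1{n^2}\sum_{u,v}\min\{\|\f_u-\f_v\|^2,4\}\ge\frac1{n^2}\sum_{u,v}\|\tilde\f_u-\tilde\f_v\|^2\ge\frac12 .
\]
Also $\E(h_u-h_v)^2=1-e^{-\|\f_u-\f_v\|^2/2}\ge\frac15\min\{\|\f_u-\f_v\|^2,4\}$. Hence
\begin{align}\label{eq:var}
\E\|\h-\bJ\h\|^2=\frac1{2n}\sum_{u,v}\E(h_u-h_v)^2\ge\frac n{20}.
\end{align}

To bound the cover, partition the vertices into the sets
\[
\cB_0=\{\omega_v^2>\tfrac12\},\qquad
\cB_j=\{2^{-j-1}<\omega_v^2\le2^{-j}\}\ \ (1\le j<m),\qquad
\cB_m=\{\omega_v^2\le2^{-m}\},
\]
and put $x_j=2^{-j}|\cB_j|$. The maximum in the definition of $\rho_v$ has mean at most $2\bar\omega_v$ and is $r_v$-Lipschitz in $\g$. Considering only $v$ and its farthest out-neighbor shows that $\bar\omega_v\ge r_v/\sqrt{2\pi}$. Gaussian concentration thus gives $\E\rho_v^4\lesssim\min\{1,\bar\omega_v^4\}$. By \eqref{eq:widths}, $\E\rho_v^4\lesssim4^{-j}$ for $v\in\cB_j$.

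Let $S_j=\sum_{v\in\cB_j}\rho_v^4$. Subadditivity of the square root gives
\[
\|\brho\|_{2,1}\le\sum_{j=0}^m\int_0^\infty\min\Big\{\sqrt{|\cB_j|},\ \frac{\sqrt{S_j}}{s^2}\Big\}\,ds=2\sum_{j=0}^m(|\cB_j|S_j)^{1/4}.
\]
By the inequalities of Minkowski and Jensen,
\begin{align}\label{eq:blocks}
\big(\E\|\brho\|_{2,1}^2\big)^{1/2}\lesssim\sum_{j=0}^m\sqrt{x_j}.
\end{align}
The last block has $x_m\le2\gamma_+n$.

For the other blocks, let $j_0=\lceil6\log_2\Lambda\rceil\lesssim\log K$ and $\kappa=\max\{1,m/K\}$. If $v\in\cB_j$ and $j<m$, then $2^{-j}\le2\omega_v^2$ and $d_v\ge(j-j_0)_+$. By \eqref{eq:crude} and Lemma~\ref{lem:entropy},
\[
\sum_{j<m}x_j\big(\kappa+(j-j_0)_+\big)\le2\sum_v\omega_v^2(\kappa+d_v)\lesssim\gamma_+mn .
\]
Furthermore,
\[
\sum_{j<m}\frac1{\kappa+(j-j_0)_+}\le j_0+1+\log(1+m/\kappa)\lesssim\log K .
\]
Cauchy--Schwarz in \eqref{eq:blocks} now gives $\E\|\brho\|_{2,1}^2\lesssim\gamma_+mn\log K$.

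In view of \eqref{eq:var}, the variable $C\gamma_+m\log K\,\|\h-\bJ\h\|^2-\|\brho\|_{2,1}^2$ has positive mean for a large absolute constant $C$. Any realization in which it is positive has nonconstant $\h$ and satisfies \eqref{eq:goal}. This completes the proof of Theorem~\ref{thm:upper}.

\section{Proof of Theorem \ref{thm:lower}}

We check that $\bL_k$ is a gossip matrix, bound its gap from below, and then bound $\gamma_+$ from above.

\subsection{Admissibility}

The value $(\bD\h)(x)$ involves level-$j$ agents only within distance $2^j$ of $x$. So $\bD^\top\bD$ couples agents of levels $j$ and $j'$ only within distance $2^j+2^{j'}$, and such agents are adjacent. Each site is a clique, so $\bP$ is supported on $\cG_k$ as well. Clearly $\bL_k\succeq\bm0$ and $\bL_k\one=\bm0$.

For the norm, take Fourier transforms on $\mathbb Z_N$. The weights in \eqref{eq:D} are Fej\'er kernels. At the frequency $\xi\in\frac{2\pi}N\mathbb Z$,
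\[
\widehat{\bD\h}(\xi)=2^k(e^{\mathrm i\xi}-1)\sum_{j=0}^k\psi_j(\xi)\,\widehat{y_j}(\xi),\qquad
\psi_j(\xi)=\Big(\frac{\sin(2^{j-1}\xi)}{2^j\sin(\xi/2)}\Big)^2 ,
\]
and the transform vanishes at $\xi=0$. With $s=|\sin(\xi/2)|>0$, we have $0\le\psi_j\le\min\{1,(2^js)^{-2}\}$. Hence
\[
|e^{\mathrm i\xi}-1|^2\sum_j4^j\psi_j(\xi)^2\le4\sum_j\min\{(2^js)^2,(2^js)^{-2}\}\le\frac{32}3<11 .
\]
Cauchy--Schwarz and Parseval's identity give $\|\bD\h\|^2\le11\sum_j4^{k-j}\|\y_j\|^2\le11\|\h\|^2$. Thus $\bL_k\preceq\bI$.

\subsection{Gap with signed weights}

Let $2\pi/N\le|\xi|\le\pi$, and let $\ell\in\{0,\dots,k\}$ be the largest integer with $2^\ell|\xi|\le\pi$. Then $\psi_j(\xi)\ge4/\pi^2$ for $j\le\ell$, and $|e^{\mathrm i\xi}-1|\ge2|\xi|/\pi\ge2^{-\ell}$. Since $(\ell+1)2^{-\ell}$ is nonincreasing in $\ell$,
\[
|e^{\mathrm i\xi}-1|\sum_{j=0}^k\psi_j(\xi)\ge\frac4{\pi^2}(\ell+1)2^{-\ell}\ge\beta:=\frac4{\pi^2}(k+1)2^{-k}.
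\]

Let $\h\perp\one$. All levels of $\bP\h$ share one profile $\y$, which has mean zero. Therefore
\[
\|\bD\bP\h\|^2\ge4^k\beta^2\|\y\|^2\ge\tfrac34\beta^2\|\bP\h\|^2 .
\]
On the other hand,
\[
\|\bD\bP\h\|^2\le\big(\|\bD\h\|+\sqrt{11}\,\|(\bI-\bP)\h\|\big)^2\le144\,\h^\top\bL_k\h,
\qquad
\|(\bI-\bP)\h\|^2\le12\,\h^\top\bL_k\h .
\]
These bounds give $\|\h\|^2\le(192\beta^{-2}+12)\,\h^\top\bL_k\h$. As $\beta\le1$, we conclude that $\lambda_2(\bL_k)\ge\beta^2/204$.

\subsection{Gap with nonnegative weights}

Give every agent at site $x$ the value $h_v=\cos(2\pi x/N)$. Then $\h\perp\one$ and $\|\h\|^2=n/2\ge N4^k/2$. Setting $\rho_v=2\pi\,2^{j-k}$ for agents of level $j$ gives a cover of $\h$. For any nonnegative mixing matrix $\bW$,
\[
\h^\top(\bI-\bW)\h=\frac12\sum_{u,v}W_{uv}(h_u-h_v)^2\le\frac12\sum_{u,v}W_{uv}(\rho_u^2+\rho_v^2)=\sum_v\rho_v^2=4\pi^2N(k+1).
\]
The gap of $\bW$ is at most $\h^\top(\bI-\bW)\h/\|\h\|^2\le8\pi^2(k+1)4^{-k}$, as claimed.

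\section{Proof of Theorem \ref{thm:tv}}

We prove the three parts in order.

\subsection{General graphs}

Repeating the best nonnegative matrix gives $T_+\le\lceil1/\gamma_+\rceil\le2/\gamma_+$. The slow vector of Theorem~\ref{thm:upper} and Lemma~\ref{lem:slow} give $T_\pm^2\,\gamma_+\log n\,\log\log(20\Delta)\gtrsim1$. This proves (a).

\subsection{Clustered networks}

Define
\[
\gamma_{\mathrm c}=\min\big\{\h^\top(\bI-\bS)\h:\ \bP\h=\h,\ \h\perp\one,\ \|\h\|=1\big\}\in(0,2].
\]

\paragraph{Limits for all weights.}
A minimizer $\h$ is constant on each clique, so only matching edges contribute to \eqref{eq:edges}. Thus $\h^\top\bL\h\le\h^\top(\bI-\bS)\h=\gamma_{\mathrm c}$ for every gossip matrix $\bL$. Lemma~\ref{lem:slow} gives $\gamma_\pm\le2\gamma_{\mathrm c}$ and $T_\pm\ge1/(4\sqrt{\gamma_{\mathrm c}})$.

\paragraph{A nonnegative matrix.}
The mixing matrix $\bW=\frac12\bP+\frac14(\bI+\bS)$ is nonnegative and positive semidefinite. For $\h\perp\one$, we have $\|(\bI-\bP)\h\|^2\le2\h^\top(\bI-\bW)\h$ and
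\[
\gamma_{\mathrm c}\|\bP\h\|^2\le(\bP\h)^\top(\bI-\bS)\bP\h\le2\h^\top(\bI-\bS)\h+4\|(\bI-\bP)\h\|^2=8\h^\top(\bI-\bW)\h .
\]
So $\gamma_+\ge\gamma_{\mathrm c}/12$, and hence $\gamma_+\asymp\gamma_\pm\asymp\gamma_{\mathrm c}$.

\paragraph{Analysis of Algorithm \ref{alg}.}
Let $\bU=(2\bP-\bI)\bS$ and $\bB=\bP\bS\bP$. Since $\bU^{-1}=\bS(2\bP-\bI)$, we have $(\bU+\bU^{-1})\bP=2\bB$. The matrices $\bB_i=\bP\bU^i\bP$ therefore satisfy the Chebyshev recursion
\[
\bB_0=\bP,\qquad\bB_1=\bB,\qquad\bB_{i+1}=2\bB_i\bB-\bB_{i-1}.
\]
Algorithm~\ref{alg} applies the matrix $\frac12(\bP+\bB)\prod_{j<q}\bB_{2^j}$, which fixes $\one$ and annihilates the kernel of $\bP$.

The remaining space has an orthonormal basis of eigenvectors of $\bB$. Write an eigenvalue as $\cos\theta$ with $\theta\in(0,\pi]$, so that $\sin^2(\theta/2)\ge\gamma_{\mathrm c}/2$. The matrix $\bB_i$ multiplies the corresponding eigenvector by $\cos(i\theta)$. The algorithm thus multiplies it by
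\[
\cos^2(\theta/2)\prod_{j=0}^{q-1}\cos(2^j\theta)=\cos(\theta/2)\,\frac{\sin(2^q\theta)}{2^{q+1}\sin(\theta/2)} .
\]
For the least $q\ge0$ with $2^q\ge\sqrt{2/\gamma_{\mathrm c}}$, this factor has absolute value at most $\frac12$. The algorithm then uses $2^{q+1}+q+1\lesssim\gamma_{\mathrm c}^{-1/2}$ rounds, which proves (b).

\subsection{The barbell graph}

Let $\mathcal A$ and $\cB$ be the two cliques, and let $\h=\one_{\mathcal A}-\one_{\cB}$. Here $\gamma_{\mathrm c}=4/n$, so the preceding bounds give $T_\pm\asymp\sqrt n$ and $\gamma_\pm\le8/n$.

Apply a nonnegative schedule to $\one_{\mathcal A}$. All values stay in $[0,1]$ and their sum is preserved. Only one edge joins the cliques, so the sum over $\cB$ grows by at most one per round. It follows that
\[
\h^\top\bW_T\cdots\bW_1\h=2\,\h^\top\bW_T\cdots\bW_1\one_{\mathcal A}\ge n-4T .
\]
If $\|\bW_T\cdots\bW_1-\bJ\|\le\frac12$, the left side is at most $n/2$. Hence $T\ge n/8$, which proves (c).

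\end{document}
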